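# Superlinear lower bounds for testing and learning doped states with limited quantum memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n$-qubit state is *$\tau$-doped* if an $n$-qubit Clifford circuit with at most $\tau$ $T$ gates prepares it. We ask how many copies an adaptive protocol needs to test or learn such states when it sees one copy at a time and keeps $k$ qubits of coherent memory. For $\tau=0$, it is known that $O(n)$ copies suffice even with $k=0$. We prove the following at constant accuracy, with $C$ an absolute constant.

1. If $C\log n\le\tau\le n$ and $k\le\tau/C$, then testing and learning both need $\Omega(n\tau)$ copies. The measurements are arbitrary, and the memory never has to be reset.
2. For every $\tau\ge1$, both tasks can be solved with $O(n\tau)$ copies and no quantum memory, if running time is unrestricted.

In the range of the first item, the complexity is therefore $\Theta(n\tau)$, and memory saves at most a constant factor. With $n$ $T$ gates, testing takes $\Theta(n^2)$ copies even with $n/C$ qubits of memory.

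## 1 Introduction

Arunachalam and Schatzki [AS26] studied stabilizer states in a model where copies arrive one by one and only $k$ qubits survive between arrivals. They proved that testing takes $\Theta(n-k)$ copies and that non-adaptive learning takes $\Theta(n^2/k)$. Bittel, Eisert, Gong, Mele and Schatzki [BEGMS26] then found an adaptive learner that uses $O(n)$ copies and no memory. So adaptive protocols never need more than linearly many copies of a stabilizer state.

The next class to consider consists of states prepared with a few $T$ gates, and [AS26] lists its complexity as an open problem. We address two questions.

> **1.** Do the linear bounds survive when $T$ gates are added?
>
> **2.** If they fail, does a small coherent memory restore them?

### 1.1 Main results

Both answers are negative once the number of $T$ gates is a large enough multiple of $k+\log n$.

An *$\varepsilon$-tester* accepts $\tau$-doped states and rejects states whose fidelity with every $\tau$-doped state is at most $1-\varepsilon$. An *$\varepsilon$-learner* receives a $\tau$-doped state and describes a pure state that has fidelity at least $1-\varepsilon$ with it. Both must succeed with probability $2/3$. Classical memory and computation are free, and $n\ge2$ throughout.

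**Theorem 1.1 (Lower bound).** *There is a constant $C$ such that the following holds for $C\log n\le\tau\le n$, $0\le k\le\tau/C$ and $0<\varepsilon\le1/2$. Every adaptive $\varepsilon$-tester or $\varepsilon$-learner with $k$ qubits of memory uses $\Omega(n\tau)$ copies. This holds even if the tester's input is promised to be pure.*

**Prior work.** The best earlier lower bounds we know for either task are linear in $n$. For testing, the $\Omega(n-k)$ bound of [AS26] carries over to doped states; it improved the $\Omega(\sqrt n)$ single-copy bound of [HH24]. The $\Omega(n^2/k)$ learning bound of [AS26] covers only non-adaptive protocols. Exponential lower bounds are known for two different tasks: finding the stabilizer group of an arbitrary state of given nullity from single copies [CK26], and estimating all Pauli expectations with persistent memory [TS26].

**Theorem 1.2 (Upper bound).** *For all $\tau\ge1$ and $0<\varepsilon<1$, there are an $\varepsilon$-learner and an $\varepsilon$-tester that use $O(n\tau/\varepsilon^2)$ adaptive single-copy measurements.*

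**Prior work.** Doped states can be learned in time $\mathrm{poly}(n,2^\tau)$ from single copies [GIKL23, CLL23]. At constant accuracy, [BEGMS26] reduced the number of copies to $O(n2^\tau)$. Classical shadows [HKP20] and exhaustive search give $O(n^2+n\tau)$. Our algorithm combines these last two methods and is not time-efficient.

**The hard ensemble.** Identify $\mathbb F_2^r$ with the field $\mathbb F_{2^r}$, and let $\mathrm{tr}$ be the field trace. For $B\in\mathbb F_2^{n\times n}$ and $A\in\mathbb F_2^{r\times n}$, put

$$
\theta=\begin{pmatrix}B\\A\end{pmatrix},\qquad
|\psi_\theta\rangle=2^{-n/2}\sum_{x\in\mathbb F_2^n}(-1)^{x^\top Bx+\mathrm{tr}((Ax)^7)}|x\rangle .
$$

These states are $O(r)$-doped. Theorem 1.1 follows from the next statement.

**Theorem 1.3 (Indistinguishability).** *There is a constant $c>0$ such that the following holds whenever*

$$
r\le cn,\qquad k+\log n\le cr,\qquad t\le cnr. \tag{1}
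$$

*No protocol with $k$ qubits of memory distinguishes $t$ copies of $\psi_\theta$, for uniform $\theta$, from $t$ maximally mixed states with advantage more than $O(1/n)$.*

The middle condition is necessary up to the value of $c$. Proposition 4.2 shows that $O(n)$ copies suffice to distinguish these two cases if $k>r$ or $r\le\log n$.

### 1.2 Proof sketch of the upper bound

Apply a random Clifford and measure all but $\tau+7$ qubits. The remaining qubits hold a fixed doped state, up to a Pauli that depends linearly on the outcome. The state and the linear map together take $O(n\tau)$ bits to describe, so classical shadows find good approximations to them. After undoing the Pauli, what remains to be learned is close to a stabilizer state.

### 1.3 Proof sketch of the lower bound

The argument of [AS26] expands the $t$-copy state over an orthogonal group, which requires $t<n$. We instead follow the posterior on $\theta$ round by round, with an operator-valued likelihood ratio to account for the memory. We stop the process if that ratio exceeds $2^{\Theta(nr)}$, or if a measurement is noticeably sensitive to a stabilizer of $\psi_\theta$. There are three steps.

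1. **The next outcome is nearly unpredictable.** Split the posterior into pieces. Each piece fixes a few linear combinations of the rows and columns of $\theta$ and is otherwise well spread. It determines only a few Pauli coefficients of $\psi_\theta$, and each of them is either tiny or belongs to a stabilizer. A level-$d$ inequality shows that the other coefficients average out.
2. **Stabilizers are not found.** Step 1 also applies after conditioning on any given Pauli being a stabilizer. It holds with such high probability that we can take a union bound over all Paulis. Hence adaptivity raises the chance of measuring a stabilizer only by a factor $\mathrm{poly}(n,2^k)$.
3. **Each copy reveals $O(1)$ bits.** A direct estimate gives $O(k)$ bits per round and would lose a factor $k$. We construct a norm on the memory, backwards from the end of the protocol, in which the likelihood ratio grows by a constant factor per round in mean square.

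Stopping a learner on rare events comes from classical memory–sample tradeoffs [Raz17, GRT18], which were extended to hybrid memory in [LRZ23]. The splitting in step 1 is a density-restoring partition [GPW17]. Such partitions were combined with global hypercontractivity for classical streaming in [FMW25]. The level-$d$ inequality is from [EKL24], which builds on [EKL23]. A different backward induction for persistent memory appears in [TS26].

### 1.4 Discussion and open questions

1. **Larger memory.** We do not determine the complexity for $k\gg\tau$. Some stabilizers are then easy to find, but a tester must also check the non-stabilizer part.
2. **Very few $T$ gates.** For $\tau=o(\log n)$ and $k=0$, the answer lies between $\Omega(n)$ and $O(n\tau)$.
3. **Accuracy.** We have not optimized the dependence on $\varepsilon$.

## 2 Preliminaries

Logarithms are in base 2, $N=2^n$ and $m=2^k$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Norms of functions refer to the uniform probability measure. We write $\psi=|\psi\rangle\langle\psi|$.

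### 2.1 Paulis and doped states

We identify $(h,z)\in\mathbb F_2^{2n}$ with a Hermitian Pauli proportional to $X^hZ^z$. With $c_P=\mathrm{Tr}(P\psi)$, we have $N\psi=\sum_Pc_PP$. For a subspace $S$ of labels, $S^\perp$ is its symplectic complement.

Commuting the Clifford gates past the $T$ gates shows that the $\tau$-doped states are, up to phase, exactly the states

$$
e^{i\pi P_\tau/8}\cdots e^{i\pi P_1/8}|\chi\rangle, \tag{2}
$$

where the $P_j$ are signed Paulis and $\chi$ is a stabilizer state. There are $2^{O(n^2+n\tau)}$ of them. The stabilizers of $\chi$ that commute with every $P_j$ stabilize (2), and they form a group of dimension at least $n-\tau$.

**Fact 2.1.** *If $S$ is isotropic of dimension $n-r$ and $\xi\succeq0$, then $\sum_{P\in S^\perp}\mathrm{Tr}(\xi P)^2\le2^r\sum_{P\in S}\mathrm{Tr}(\xi P)^2$.*

*Proof.* Let $\Pi_\lambda$ be the joint eigenprojectors of $S$. By Parseval's identity, the two sides equal $N\sum_\lambda\|\Pi_\lambda\xi\Pi_\lambda\|_2^2$ and $N\sum_\lambda\mathrm{Tr}(\Pi_\lambda\xi)^2$. The inequality holds term by term. ∎

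### 2.2 Fourier analysis on matrices

A *restriction* of a space of binary matrices is specified by subspaces $V,W$ and a matrix $\theta_0$. It is the set

$$
\mathcal R=\{\theta_0+\Delta:\ \Delta x=0\text{ for }x\in V,\ \ y^\top\Delta=0\text{ for }y\in W\}.
$$

Its *order* is $\mathrm{ord}(\mathcal R)=\dim V+\dim W$. A *refinement* of $\mathcal R$ is a restriction inside it whose subspaces contain $V$ and $W$. The set $\mathcal R$ is itself a translate of a matrix space, whose restrictions of order $j$ are the refinements of order $\mathrm{ord}(\mathcal R)+j$.

The characters are $\theta\mapsto(-1)^{\mathrm{Tr}(M\theta)}$. The part of $f$ supported on characters with $\operatorname{rank}M=d$ is $f^{=d}$, and the *degree* of $f$ is the largest rank that occurs. A function of $d$ vectors of the form $\theta x$ or $\theta^\top y$ has degree at most $d$. Restricting a function does not increase its degree.

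**Fact 2.2** ([EKL24, Theorem 1.14])**.** *Let $f$ be a $\{0,1\}$-valued function on a space of binary matrices, with mean at most $\alpha$ on every restriction of order $d$. If $\ell\ge4$ is a power of two, then $\|f^{=d}\|_{L^2}^2\le2^{460d^2\ell}\,\mathbb E[f]\,\alpha^{1-2/\ell}$.*

**Lemma 2.3.** *Let $K\ge1$ and $0\le L\le2^K\beta$, and suppose that $\mathbb E[L\mid\mathcal R]\le\beta$ whenever $\mathrm{ord}(\mathcal R)\le4$. Then every $G$ of degree at most $4$ satisfies*

$$
\mathbb E[L|G|]\le2^{O(\sqrt K)}\beta\|G\|_{L^2}.
$$

*Proof.* By splitting into real and imaginary parts, assume $G$ is real. Write

$$
\mathbb E[L|G|]=\beta\int_0^{2^K}\mathbb E[\mathbf 1_{L>\lambda\beta}|G|]\,d\lambda.
$$

For $\lambda\le1$ the integrand is at most $\|G\|_{L^2}$. For $\lambda>1$, the indicators $f_\pm$ of $\{L>\lambda\beta,\ \pm G>0\}$ have mean at most $1/\lambda$ on every restriction of order at most 4. The integrand is $\langle f_+-f_-,G\rangle$, which Fact 2.2 bounds by $2^{O(\ell)}\lambda^{-1+1/\ell}\|G\|_{L^2}$. Integrate and choose $\ell=\Theta(\sqrt K)$. ∎

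### 2.3 Other results that we use

**Fact 2.4** ([HKP20])**.** *Measure a $q$-qubit state $\rho$ in a random Clifford basis, with outcome $|b\rangle$. For every unit vector $\varphi$, the variable $(2^q+1)|\langle b|\varphi\rangle|^2-1$ has mean $\langle\varphi|\rho|\varphi\rangle$ and second moment $O(1)$.*

**Fact 2.5** ([BEGMS26, Theorem III.1])**.** *Let $0<\eta\le1/2$, and suppose the largest fidelity of an $n$-qubit mixed state with a stabilizer state is $F\ge0.9$. Then $O(n+\eta^{-2}\log n)$ adaptive single-copy measurements find a stabilizer state of fidelity at least $F-\eta$, with probability $0.99$.*

**Fact 2.6** ([AS26, Appendix B])**.** *If $t^2/N$ is below an absolute constant, a $t$-copy protocol with $k$ qubits of memory distinguishes a Haar random state from $I/N$ with advantage $O(t^2/N+t^{15/2}2^{-(n-k)/2})$.*

**Fact 2.7** ([CC88]; [PR13, Theorem 4.1])**.** *For $r\ge2$, multiplication in $\mathbb F_{2^r}$ can be written as $uu'=\sum_{i=1}^{\mu}a_i(u)b_i(u')w_i$. Here $a_i,b_i$ are $\mathbb F_2$-linear forms, $w_i\in\mathbb F_{2^r}$, and $\mu\le\frac{189}{22}r+18\le18r$.*

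## 3 Technical toolkit

### 3.1 The Pauli expansion of the ensemble

Put $g(u)=(-1)^{\mathrm{tr}(u^7)}$ and $\widehat g_a(s)=\mathbb E_u[g(u)g(u+a)(-1)^{s\cdot u}]$. Put also $\tilde B=B+B^\top$. Expanding the entries $\langle x+h|N\psi_\theta|x\rangle$ in characters of $x$ gives

$$
N\psi_\theta=I+\sum_{h\ne0}\sum_{s\in\mathbb F_2^r}J_{h,s}(\theta),\qquad
J_{h,s}=(-1)^{h^\top Bh}\,\widehat g_{Ah}(s)\,X^hZ^{\tilde Bh+A^\top s}. \tag{3}
$$

Since $\widehat g_0(s)=\mathbf 1[s=0]$, the nonzero terms with $Ah=0$ are stabilizers. Together with $0$, their labels form the isotropic space

$$
S_\theta=\{(h,\tilde Bh):Ah=0\}.
$$

All labels in (3) lie in $S_\theta^\perp$. The function $g$ is a binary analogue of Alltop's cubic phases [All80], chosen so that all the other coefficients are small.

**Lemma 3.1.** *Let $r\ge2$.*

1. *Every $\psi_\theta$ is $126r$-doped.*
2. *If $a\ne0$, then $|\widehat g_a(s)|\le4\cdot2^{-r/2}$.*
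3. *If $\operatorname{rank}A=r$ and $\xi\succeq0$, the coefficients of $\psi_\theta$ satisfy $\sum_Pc_P^2\mathrm{Tr}(\xi P)^2\le17\sum_{P\in S_\theta}\mathrm{Tr}(\xi P)^2$.*

*Proof.* (1) Squaring is $\mathbb F_2$-linear. By Fact 2.7, $\mathrm{tr}(u^7)=\sum_ia_i(u)b_i(u^2)\mathrm{tr}(w_iu^4)$ is a sum of at most $18r$ products of three linear forms. For bits $x,y,z$,

$$
4xyz=x+y+z-(x\oplus y)-(x\oplus z)-(y\oplus z)+(x\oplus y\oplus z).
$$

So each product costs at most seven $T$ gates and no ancilla. The quadratic phase is Clifford.

(2) Up to an affine function, $\mathrm{tr}((u+a)^7+u^7)$ is the quadratic form $\mathrm{tr}(au^6+a^2u^5+a^4u^3)$. Its bilinear form is $(u,v)\mapsto\mathrm{tr}(v^4\ell(u))$, where

$$
\ell(u)=a^8u^{16}+(a^2+a^{16})u^8+(a+a^8)u^2+a^2u.
$$

The radical consists of the roots of $\ell$, so it has at most 16 elements. Hence $\widehat g_a(s)^2\le16/2^r$.

(3) When $A$ has rank $r$, the labels in (3) are distinct and $\dim S_\theta=n-r$. Thus $c_P^2\le\mathbf 1[P\in S_\theta]+16\cdot2^{-r}\mathbf 1[P\in S_\theta^\perp]$. Apply Fact 2.1. ∎

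### 3.2 Two fluctuation bounds

The term $J_{h,s}$ depends only on $\theta h$ and $\theta^\top(h,s)$. Given a restriction $\mathcal R$ with subspaces $V,W$, call $(h,s)$ *frozen* if $h\in V$ and $(h,s)\in W$. Frozen terms are constant on $\mathcal R$, and there are at most $2^{\mathrm{ord}(\mathcal R)}$ of them. Let $J_{\mathcal R}(\theta)$ be the sum of the terms $J_{h,s}$ in (3) that are not frozen.

**Lemma 3.2.** *Let $\mathrm{ord}(\mathcal R)=j$ and $\|M\|_2\le1$. On $\mathcal R$, the function $\mathrm{Tr}(MJ_{\mathcal R}(\theta))$ has degree at most $2$ and $L^2$ norm at most $2^{j+r+1}$.*

*Proof.* The degree bound holds for each term. Fix an unfrozen pair $(h,s)$. The vector $z=\tilde Bh+A^\top s$ is an affine function of $\theta=\theta_0+\Delta$. The parity $u\cdot z$ is constant on $\mathcal R$ exactly when $(u,0)^\top\Delta h=(h,s)^\top\Delta u$ for all allowed $\Delta$. Writing bars for classes modulo $W$ or $V$, this says

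$$
\overline{(u,0)}\otimes\bar h=\overline{(h,s)}\otimes\bar u .
$$

If $\bar h\ne0$, it forces $\overline{(u,0)}\in\{0,\overline{(h,s)}\}$. If $\overline{(h,s)}\ne0$, it forces $\bar u\in\{0,\bar h\}$. In either case at most $2^{j+1}$ parities are constant, so $z$ takes each value with probability at most $2^{j+1}/N$.

Let $f_{h,s}=\mathrm{Tr}(MJ_{h,s})$. Summing over unfrozen pairs gives

$$
\sum_{h,s}\|f_{h,s}\|_{L^2(\mathcal R)}^2\le\frac{2^{j+r+1}}N\sum_{h,z}|\mathrm{Tr}(MX^hZ^z)|^2\le2^{j+r+1}.
$$

The vectors $u$ with $u\perp V$ and $(u,0)\perp W$ form a space $U$ of codimension at most $j$. For $u\in U$, the shift $B\mapsto B+uu^\top$ preserves $\mathcal R$ and multiplies $f_{h,s}$ by $(-1)^{u\cdot h}$. So $f_{h,s}$ and $f_{h',s'}$ are orthogonal unless $h+h'$ is orthogonal to $U$. The functions therefore fall into mutually orthogonal groups of size at most $2^{j+r}$. Apply Cauchy–Schwarz within each group. ∎

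**Lemma 3.3.** *Let $(\xi,\rho)$ be a random pair, independent of $\theta$, where $\rho$ is a density matrix and $-\rho\preceq\xi\preceq\rho$. Suppose $\mathbb E\rho\preceq\kappa I/N$. Then*

$$
G(\theta)=\mathbb E_\xi\sum_{P\ne Q}c_P(\theta)c_Q(\theta)\mathrm{Tr}(\xi P)\mathrm{Tr}(\xi Q)
$$

*has degree at most $4$, and $\|G\|_{L^2}^2=O(2^r\sqrt{\kappa/N})$.*

*Proof.* Put $\delta=\sqrt{\kappa/N}$. We have $\xi=\rho^{1/2}D\rho^{1/2}$ with $\|D\|\le1$, so $\|\xi\|_1\le1$ and $\xi^2\preceq\rho$. For any random $M$ with $\|M\|\le1$, it follows that

$$
\|\mathbb E\,\xi M\|_2^2\le\|\mathbb E\,\xi M\|_1\|\mathbb E\,\xi M\|\le\|\mathbb E\,\xi^2\|^{1/2}\le\delta. \tag{4}
$$

The same argument applies to $\mathbb E(\xi\otimes I)(I\otimes\xi)$, which also has trace norm at most 1. Hence the tensor $\Gamma(x_1,\dots,x_4)=\mathbb E\,\xi_{x_1x_2}\xi_{x_3x_4}$ satisfies $\sum|\Gamma|^2\le\delta$.

Let $f(x)=\sqrt N\langle x|\psi_\theta\rangle$. The sum defining $G$, with the terms $P=Q$ included, is

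$$
H=\sum_{x_1,\dots,x_4}\Gamma(x_1,\dots,x_4)f(x_1)f(x_2)f(x_3)f(x_4).
$$

The terms $P=Q$ add up to the Pauli twirl of $H$, meaning its average under $f(x)\mapsto(-1)^{z\cdot x}f(x+e)$ for uniform $z,e$. So $G$ is a fixed quartic form in $f$. Each $f(x)$ depends only on $\theta x$, which proves the degree bound.

We need one observation. Suppose $x_1,\dots,x_j$ are affinely independent, with $j\in\{2,4\}$. The character $B\mapsto(-1)^{\sum_i x_i^\top Bx_i}$ determines $\sum_ix_ix_i^\top$ and its diagonal $\sum_ix_i$. It therefore determines $\sum_i(1,x_i)(1,x_i)^\top$, whose column space gives the affine span of the points. Thus only $O(1)$ such tuples share a character.

We split the tuples into three classes. The twirl removes the first two, so their terms appear in $G$ unchanged.

*Nonzero sum, four distinct points.* These points are affinely independent. For each $A$, Parseval's identity in $B$ bounds the second moment of their contribution by $O(\delta)$.

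*Nonzero sum, a repeated point.* The product of the four values of $f$ reduces to $f(u)f(v)$ with $u\ne v$. Summing $\Gamma$ over the repeated point, in each of the six pairs of positions, gives the entries of

$$
\mathbb E[\xi\,\mathrm{Tr}\,\xi],\qquad\mathbb E[\xi^2],\qquad\mathbb E[\xi\xi^\top]\qquad\text{or}\qquad\mathbb E[\xi^\top\xi].
$$

By (4), each has squared Hilbert–Schmidt norm at most $\delta$. Tuples with three equal points are overcounted, but the correction involves only $O(1)$ entries of $\Gamma$ for each $\{u,v\}$. Parseval's identity again gives $O(\delta)$.

*Zero sum.* Write the tuple as $(y,y+h,y+h',y+h+h')$. Since $g$ is a cubic phase, the product of the four values of $f$ is

$$
\pm(-1)^{h^\top\tilde Bh'}(-1)^{s\cdot Ay},
$$

where the sign and $s\in\mathbb F_2^r$ depend only on $(Ah,Ah')$. Subtracting the twirl keeps exactly the terms with $A^\top s\ne0$. For these terms $h,h'$ are linearly independent. The character $(-1)^{h^\top\tilde Bh'}$ determines their span, so at most six pairs share it.

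Put $\widehat\Gamma_{h,h'}(b)=\sum_y\Gamma(y,y+h,y+h',y+h+h')(-1)^{b\cdot y}$. For fixed $s\ne0$, the vector $A^\top s$ is uniform. So the second moment of this class is at most

$$
6\sum_{h,h'}\sum_{s\ne0}\mathbb E_A|\widehat\Gamma_{h,h'}(A^\top s)|^2\le6\cdot2^r\sum|\Gamma|^2\le6\cdot2^r\delta.\qquad∎
$$

### 3.3 Likelihood operators for protocols with memory

We use the tree model of [CCHL21, AS26]. A $t$-copy protocol is a finite tree of depth $t$. Each edge $v\to w$ carries a completely positive map $\mathcal T_w$ from the new copy and the memory to the memory. The maps leaving a node sum to a channel, and the output is a function of the leaf. We may start the memory in $I/m$, since the first round can overwrite it.

Assume $t\le n^2$. After each round, replace the memory by $I/m$ with probability $n^{-3}$, without recording whether this happened. On any input, this moves the leaf distribution by at most $1/n$ in total variation. We analyze the modified protocol and put

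$$
\kappa=mn^3.
$$

On maximally mixed input, let $p_v$ be the probability of reaching $v$, and let $\omega_v$ be the normalized memory state there. Then $\omega_v\succeq I/\kappa$. Nodes with $p_v=0$ are unreachable on every input, and we delete them. We write $\mathbb E_v$ for the $p$-average over a level of the tree, and $\mathbb E_w$ for the average over the children of $v$ with weights $p_w/p_v$.

With $\sigma_v=p_v\omega_v$, define

$$
\mathcal E_w(Y)=\sigma_w^{-1/2}\,\mathcal T_w\!\Big((\tfrac IN\otimes\sigma_v)^{1/2}Y(\tfrac IN\otimes\sigma_v)^{1/2}\Big)\,\sigma_w^{-1/2}.
$$

This map is unital and completely positive, so it contracts the operator norm and its adjoint $\mathcal E_w^*$ is a channel. The *likelihood operators* are

$$
\Lambda_{\rm root}=I,\qquad\Lambda_w(\theta)=\mathcal E_w(N\psi_\theta\otimes\Lambda_v(\theta)).
$$

By induction, the unnormalized memory state on input $\psi_\theta$ is $\sigma_v^{1/2}\Lambda_v\sigma_v^{1/2}$. Therefore

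$$
\Pr[v\mid\theta]=p_v\mathrm{Tr}(\omega_v\Lambda_v),\qquad\|\Lambda_v\|/\kappa\le\mathrm{Tr}(\omega_v\Lambda_v)\le\|\Lambda_v\|. \tag{5}
$$

The *visibility* of a Pauli $P$ on the edge into $w$ is

$$
\mathrm{vis}_w(P)=\max_{\|Y\|\le1}\|\mathcal E_w(P\otimes Y)\|\le1.
$$

**Lemma 3.4.** *The following hold at every internal node.*

1. *$\mathbb E_w\mathrm{Tr}\,\mathcal E_w(M\otimes I)\le\kappa\,\mathrm{Tr}(M)/N$ for $M\succeq0$.*
2. *$\mathbb E_w\|\mathcal E_w(D)\|^2\le\kappa\|D\|_2^2/N$ for every $D$.*
3. *$\sum_P\mathrm{vis}_w(P)^2\le m^3N$ for every child $w$.*

*Proof.* For $Y\succeq0$, trace preservation of $\sum_w\mathcal T_w$ gives

$$
\mathbb E_w\mathrm{Tr}\,\mathcal E_w(Y)\le\kappa\,\mathbb E_w\mathrm{Tr}(\omega_w\mathcal E_w(Y))=\kappa\,\mathrm{Tr}\big((\tfrac IN\otimes\omega_v)Y\big).
$$

This proves (1). Together with the Schwarz inequality $\mathcal E_w(D)^\dagger\mathcal E_w(D)\preceq\mathcal E_w(D^\dagger D)$, it proves (2).

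For (3), expand $Y$ in the Paulis $E$ on the memory. The coefficient vector has Euclidean norm at most $\|Y\|$, so

$$
\sum_P\mathrm{vis}_w(P)^2\le\sum_{P,E}\|\mathcal E_w(P\otimes E)\|_2^2=Nm\sum_{i,j}\|\mathcal E_w^*(|i\rangle\langle j|)\|_2^2\le Nm^3.
$$

The last step uses that channels contract the trace norm. ∎

## 4 Upper bounds

### 4.1 Learning and testing without memory

Let $q=\tau+7$, and suppose for now that $q<n$. Split the qubits into a first block of size $n-q$ and a second of size $q$. For Paulis $Q=(Q_1,\dots,Q_{n-q})$ on the second block, put

$$
Q^y=Q_1^{y_1}\cdots Q_{n-q}^{y_{n-q}},\qquad U_Q=\sum_y|y\rangle\langle y|\otimes Q^y.
$$

The unitary $U_Q$ is Clifford.

**Lemma 4.1.** *Apply a random Clifford to a $\tau$-doped state. With probability at least $1-2^{-7}$, the result is $U_Q(|\chi\rangle\otimes|\varphi\rangle)$ for some $Q$, some full-support stabilizer state $\chi$, and some $\tau$-doped $q$-qubit state $\varphi$.*

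*Proof.* Write the original state in the form (2), and conjugate that form and its stabilizer subgroup by the Clifford. Call the resulting state $\psi$ and the subgroup $S$. A fixed nonidentity Pauli commutes with $S$ with probability at most $2^{\tau-n}$. So, except with probability $2^{-7}$, no nonidentity $Z$-type Pauli on the first block does. In that case the $X$-parts of elements of $S$ take every value on the first block.

Choose $Q_i'\otimes Q_i\in S$ so that $Q_i'$ has $X$-part $e_i$, and let $|\varphi\rangle\propto(\langle0|\otimes I)|\psi\rangle$. Invariance under $S$ gives

$$
|\psi\rangle\propto\sum_yQ'^y|0\rangle\otimes Q^y|\varphi\rangle.
$$

Here $Q'^y|0\rangle$ is $|y\rangle$ times a phase $i^{\sum_i\ell_iy_i}$ and a quadratic sign. Hence $\sum_yQ'^y|0\rangle$ is proportional to a full-support stabilizer state.

Multiplying any $P_j$ in (2) by an element of $S$ leaves the state unchanged. We may therefore assume that each $P_j$ is diagonal on the first block. Then $\langle0|\otimes I$ passes through every rotation, and $\varphi$ also has the form (2). ∎

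*Proof of Theorem 1.2.* Put $\eta=\varepsilon/10$. Apply the same random Clifford to all copies, and condition on the conclusion of Lemma 4.1.

*Step 1.* There are $2^{O(n\tau)}$ pairs $(\hat Q,\hat\varphi)$ in which $\hat\varphi$ is $\tau$-doped on $q$ qubits. Give each pair the score

$$
\mathrm{Tr}\big(\psi\,U_{\hat Q}(I\otimes\hat\varphi)U_{\hat Q}^\dagger\big).
$$

The true pair has score 1. Measure the first block in the computational basis, obtaining $y$, and the second in a random Clifford basis. Fact 2.4, applied to $\hat Q^y|\hat\varphi\rangle$, gives an unbiased estimate of each score with variance $O(1)$. By median of means, $O(n\tau/\eta^2)$ copies find a pair of score at least $1-\eta$ with probability $0.99$.

*Step 2.* Apply $U_{\hat Q}^\dagger$ to further copies. Reordering Paulis shows that the state becomes

$$
\sum_y\chi'(y)|y\rangle\otimes R^y|\varphi\rangle,
$$

where $R_i\propto\hat Q_iQ_i$ are Hermitian Paulis and $\chi'$ is a full-support stabilizer state. The reduced state of the second block is $\mathbb E_yR^y\varphi(R^y)^\dagger$. It commutes with every $R_i$ and has an eigenvalue at least $1-\eta>1/2$. That eigenvalue is simple, so its eigenvector is a joint eigenvector of the $R_i$. Projecting onto it leaves the first block in a state $Z^z|\chi'\rangle$.

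The first block thus has stabilizer fidelity at least $1-\eta$. Fact 2.5 finds a stabilizer state $\hat\chi$ with fidelity at least $1-2\eta$. Output $U_{\hat Q}(|\hat\chi\rangle\otimes|\hat\varphi\rangle)$, with the initial Clifford undone. With probability at least $0.9$ overall, its fidelity with the input is at least $1-3\eta$.

If $q\ge n$, there are only $2^{O(n\tau)}$ doped states, and we estimate all their fidelities directly with Fact 2.4.

The output can be taken to be $\tau$-doped on every input. To test, estimate its fidelity with the input on $O(1/\varepsilon^2)$ fresh copies, and accept if the estimate exceeds $1-\varepsilon/2$. ∎

### 4.2 The range of Theorem 1.3

**Proposition 4.2.** *Let $n$ be large and $r\le n/2$. Suppose $\psi$ is stabilized, up to signs, by an unknown isotropic space $S$ of dimension $n-r$. Then $\psi$ can be distinguished from $I/N$ with $O(n)$ copies if $k>r$, and with $O(n+2^r)$ copies if $k=0$.*

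*Proof.* Partial Bell difference sampling [AS26] on $r+1$ qubits returns a linear functional on a fixed label space $E$ of dimension $n+r+1$. On input $\psi$, it vanishes on $E\cap S\ne\{0\}$. On input $I/N$, it is uniform. So it suffices to check whether $O(n)$ samples span the dual of $E$.

Without memory, the same test works with differences of single-copy outcomes, once we have a Lagrangian $E$ with $E\cap S\ne\{0\}$. To find one, run the update of [BEGMS26] for $O(2^r)$ rounds. In each round, measure two copies in the basis $E$, and let the functional $u$ be the difference of the outcomes. If $u=0$, answer "$\psi$"; on input $I/N$ this happens with total probability $O(2^{r-n})$. Otherwise replace $E$ by one of the two other Lagrangians containing $\ker u$, chosen at random.

On input $\psi$, the space $E\cap S$ never shrinks. While it is trivial, $E\cap S^\perp$ has dimension $r$, so $u$ vanishes on it with probability at least $2^{-r}$. If this happens with $u\ne0$, then $S\cap(\ker u)^\perp$ has dimension $(n-r)-(n-1)+r=1$. The new Lagrangian contains this line with probability $1/2$. ∎

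## 5 Lower bounds

Assume (1), with $c$ a sufficiently small constant, and put

$$
K=nr/10^4.
$$

Constants hidden in $O(\cdot)$ do not depend on $c$. We use the following consequences of (1) without further comment:

$$
r\ge1/c,\qquad t\le n^2,\qquad\kappa\le2^{3cr},\qquad\kappa^{O(1)}2^{O(r)}2^{O(\sqrt{K+2n})}=N^{O(\sqrt c)}.
$$

### 5.1 A norm that grows slowly

We define a distribution $\mathcal D_v$ on memory states, starting from the leaves. At a leaf it is the point mass at $I/m$. At an internal node $v$, draw a child $w$ with probability $p_w/p_v$, draw $\zeta\sim\mathcal D_w$, and set $\xi=\mathcal E_w^*(\zeta)$. This is a joint state of the copy and the memory. The distribution $\mathcal D_v$ returns $I/m$ with probability $1/2$, and the memory marginal of $\xi$ otherwise.

Put $\Psi_v(Y)=\mathbb E_{\zeta\sim\mathcal D_v}\mathrm{Tr}(\zeta Y)^2$. For $Y\succeq0$,

$$
\|Y\|^2/(2m^2)\le\Psi_v(Y)\le\|Y\|^2. \tag{6}
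$$

For Hermitian $Y$, let $\xi_Y=\mathrm{Tr}_{\rm mem}[\xi(I\otimes Y)]$. Let $G_{v,Y}(\theta)$ be the function of Lemma 3.3 formed from $\xi_Y$. If $\|Y\|\le1$, then $-\xi_I\preceq\xi_Y\preceq\xi_I$, and Lemma 3.4(1) gives $\mathbb E\xi_I\preceq\kappa I/N$. So in that case

$$
\|G_{v,Y}\|_{L^2}\le N^{-1/4+O(\sqrt c)}. \tag{7}
$$

Let $\mathcal Y$ be the list of the $2m^4$ matrices $(E\pm E')/2$, where $E,E'$ are Paulis on the memory. The *exposure* of $\theta$ at $v$ is

$$
e_v(\theta)=\sum_{P\in S_\theta\setminus\{0\}}\mathbb E_w\mathrm{vis}_w(P)^2+\sum_{Y\in\mathcal Y}|G_{v,Y}(\theta)|.
$$

**Lemma 5.1.** *If $\operatorname{rank}A=r$ and $e_v(\theta)\le2^{-r/2}$, then every $Y\succeq0$ satisfies*

$$
\mathbb E_w\Psi_w(\mathcal E_w(N\psi_\theta\otimes Y))\le35\,\Psi_v(Y).
$$

*Proof.* The left side equals

$$
\mathbb E_\xi\Big(\sum_Pc_P\mathrm{Tr}(\xi_YP)\Big)^2=\mathbb E_\xi\sum_Pc_P^2\mathrm{Tr}(\xi_YP)^2+G_{v,Y}(\theta).
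$$

Lemma 3.1(3) bounds the first term by $17\,\mathbb E_\xi\sum_{P\in S_\theta}\mathrm{Tr}(\xi_YP)^2$. By the definition of $\mathcal D_v$, the identity contributes at most $34\Psi_v(Y)$. For the other Paulis, use $|\mathrm{Tr}(\xi_YP)|\le\mathrm{vis}_w(P)\|Y\|$.

The second term is a quadratic form in $Y$, and the Pauli coefficients of $Y$ are at most $\|Y\|$ in absolute value. Polarization gives $|G_{v,Y}|\le\|Y\|^2\sum_{Y'\in\mathcal Y}|G_{v,Y'}|$.

The total is at most $34\Psi_v(Y)+17e_v(\theta)\|Y\|^2$. Now use (6) and $34m^22^{-r/2}\le1$. ∎

### 5.2 The stopped process

Fix $\theta$. The root is *alive* if $\operatorname{rank}A=r$. A child $w$ of $v$ is alive if $v$ is alive and none of these stopping rules applies:

- **(a)** $e_v(\theta)>2^{-r/2}$.
- **(b)** $b_w:=\|\mathcal E_w(N\psi_\theta\otimes I)\|>\kappa^3$.
- **(c)** $\mathrm{vis}_w(P)>2^{-r/8}$ for some $P\in S_\theta\setminus\{0\}$.
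- **(d)** $\|\Lambda_w(\theta)\|>2^K$.

Let $\tilde\Lambda_v(\theta)$ be $\Lambda_v(\theta)$ if $v$ is alive and $0$ otherwise. Put

$$
L_v(\theta)=\|\tilde\Lambda_v(\theta)\|\le2^K,\qquad\Phi_v(\mathcal R)=\max\big\{1,\|\mathbb E[\tilde\Lambda_v\mid\mathcal R]\|\big\}.
$$

Since $L_v\le\mathrm{Tr}\,\tilde\Lambda_v$,

$$
\mathbb E[L_v\mid\mathcal R]\le m\,\Phi_v(\mathcal R). \tag{8}
$$

The following is our main technical lemma. We prove it in Section 5.4.

**Lemma 5.2.** *Fix an internal node $v$ and a restriction $\mathcal R$ of order at most $4$. Every child $w$ satisfies $\Phi_w(\mathcal R)\le\kappa^4\Phi_v(\mathcal R)$. Outside a set of children of total weight $\sum p_w/p_v\le N^{-1/4}$,*

$$
\Phi_w(\mathcal R)\le(1+3n^{-3})\Phi_v(\mathcal R).
$$

**Corollary 5.3.** *At every level, $\mathbb E_v\Phi_v(\mathcal R)\le e^{4/n}$ for each $\mathcal R$ of order at most $4$. Moreover, $\beta_v:=m\max_{\mathrm{ord}(\mathcal R)\le4}\Phi_v(\mathcal R)$ satisfies $\mathbb E_v\beta_v\le\kappa^{400}$.*

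*Proof.* Define $\gamma\ge1$ by $\kappa^{4\gamma}=N^{1/8}$. By Lemma 5.2,

$$
\mathbb E_w(\Phi_w/\Phi_v)^\gamma\le(1+3n^{-3})^\gamma+N^{-1/8}\le(1+4n^{-3})^\gamma.
$$

Since $\Phi_{\rm root}=1$, we get $(\mathbb E_v\Phi_v^\gamma)^{1/\gamma}\le e^{4/n}$.

There are at most $(2^{2n+r+1})^4\le N^{12}$ restrictions of order at most 4. Bounding the maximum of the $\gamma$-th powers by their sum gives

$$
\mathbb E_v\beta_v\le mN^{12/\gamma}e^{4/n}=m\kappa^{384}e^{4/n}\le\kappa^{400}.\qquad∎
$$

**Lemma 5.4.** *On input $\psi_\theta$ with $\theta$ uniform, the protocol reaches an alive leaf with probability $1-O(1/n)$.*

*Proof.* The root is alive except with probability $2^{r-n}$. We show that in any given round, each rule stops the process with probability $O(n^{-3})$. For rules (b)–(d) we may assume that (a) does not apply.

*Rule (a).* Fix $(h,z)\ne0$. The event $(h,z)\in S_\theta$ is empty if $h=0$. Otherwise it is determined by $\theta h$ and $\theta^\top(h,0)$, so it is a disjoint union of restrictions of order 2. Its probability is at most $2^{1-r}/N$, because $Ah$ is uniform and $\tilde Bh$ is independently uniform on a hyperplane.

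Bound the first part of $e_v$ using (8) and Lemma 3.4(3). Bound the second using Lemma 2.3 and (7). This gives

$$
\mathbb E_\theta[L_ve_v]\le\beta_v\big(2^{1-r}m^3+N^{-1/4+O(\sqrt c)}\big)\le3m^32^{-r}\beta_v.
$$

By (5) and Corollary 5.3, the stopping probability is at most

$$
2^{r/2}\,\mathbb E_v\mathbb E_\theta[L_ve_v]\le3m^3\kappa^{400}2^{-r/2}\le n^{-3}.
$$

*Rules (b) and (c).* Fix $\theta$ and an alive node $v$. Positivity gives $\|\Lambda_w\|\le b_w\|\Lambda_v\|$, so (5) yields

$$
\Pr[w\mid v,\theta]\le\kappa b_w\,p_w/p_v.
$$

Lemma 5.1 with $Y=I$, together with (6), gives $\mathbb E_wb_w^2\le70m^2$. Hence (b) has probability at most $70m^2/\kappa^2$.

By Markov's inequality, the children satisfying (c) have weight at most $2^{r/4}e_v(\theta)\le2^{-r/4}$. By Cauchy–Schwarz, (c) has probability at most $\sqrt{70}\,\kappa m2^{-r/8}$. Both bounds are $O(n^{-3})$.

*Rule (d).* Fix $\theta$. Let $\Lambda_w'=\Lambda_w$ if the parent of $w$ is alive and (a) does not apply there, and let $\Lambda'_w=0$ otherwise. Then $\Psi_w(\tilde\Lambda_w)\le\Psi_w(\Lambda_w')$. By induction, Lemma 5.1 gives $\sum_wp_w\Psi_w(\Lambda_w')\le35^t$ on every level. By (5) and (6), the stopping probability is at most

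$$
2^{-K}\sum_wp_w\|\Lambda_w'\|^2\le2m^2\,35^t\,2^{-K}\le n^{-3},
$$

since $t\le10^4cK$. ∎

### 5.3 Completing the lower bounds

*Proof of Theorem 1.3.* Let $\nu_v=\mathbb E_\theta\Pr[v\mid\theta]$ be the leaf distribution on the ensemble, and put $\tilde\nu_v=p_v\mathrm{Tr}(\omega_v\mathbb E_\theta\tilde\Lambda_v)$. Then $\tilde\nu_v\le\nu_v$, and Lemma 5.4 gives $\sum_v\tilde\nu_v=1-O(1/n)$. Taking $\mathcal R$ to be the whole space, we also have $\tilde\nu_v\le p_v\Phi_v(\mathcal R)$. By Corollary 5.3,

$$
d_{\rm TV}(\nu,p)=\sum_v(\nu_v-p_v)_+\le O(1/n)+\mathbb E_v[\Phi_v(\mathcal R)-1]=O(1/n).
$$

Undoing the modification of Section 3.3 adds at most $2/n$. ∎

*Proof of Theorem 1.1.* We may assume $c\le1/126$. Take $r=\lfloor c\tau\rfloor$ and $C$ large in terms of $c$. Then the first two conditions of (1) hold, and every $\psi_\theta$ is $\tau$-doped.

A Haar random state has fidelity above $1/2$ with a fixed state with probability $2^{1-N}$. There are only $2^{O(n^2)}$ doped states, so a tester accepts a Haar random state with probability at most $1/3+o(1)$. It accepts $\psi_\theta$ with probability at least $2/3$. If $t\le cnr$, Theorem 1.3 and Fact 2.6 put both probabilities within $o(1)$ of the acceptance probability on $I/N$. This is a contradiction.

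Given a learner, measure one more copy with the projector onto its output. This accepts $\psi_\theta$ with probability at least $1/3$, and accepts $I/N$ with probability $1/N$. Theorem 1.3 then forces $t+1>cnr$. ∎

### 5.4 Proof of Lemma 5.2

Write $\Phi=\Phi_v(\mathcal R)$. Rule (b) gives $L_w\le\kappa^3L_v$, so the first claim follows from (8).

**Partitioning the posterior.** Start with $\Omega=\mathcal R$. While $\mathbb E[L_v\mathbf 1_\Omega\mid\mathcal R]>N^{-2}$, choose a refinement $\mathcal R_a$ of $\mathcal R$, possibly $\mathcal R$ itself, that maximizes

$$
N^{-\mathrm{ord}(\mathcal R_a)/100}\,\mathbb E[L_v\mathbf 1_\Omega\mid\mathcal R_a].
$$

Remove the piece $\Theta_a=\Omega\cap\mathcal R_a$ from $\Omega$ and repeat. Each piece is nonempty, so the process ends. The pieces do not depend on the child $w$.

Let $\mu_a=\mathbb E[L_v\mathbf 1_{\Theta_a}\mid\mathcal R_a]$. Comparing $\mathcal R_a$ with $\mathcal R$ shows that

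$$
N^{-2}N^{(\mathrm{ord}(\mathcal R_a)-\mathrm{ord}(\mathcal R))/100}\le\mu_a\le2^K.
$$

So $\mu_a\ge N^{-2}$ and $\mathrm{ord}(\mathcal R_a)\le204+r/100\le r/16$. Comparing $\mathcal R_a$ with its own refinements shows that $L_v\mathbf 1_{\Theta_a}$ has mean at most $N^{1/25}\mu_a$ on every restriction of the space $\mathcal R_a$ of order at most 4.

On $\mathcal R_a$, equation (3) reads

$$
N\psi_\theta=I+F_a+J_{\mathcal R_a}(\theta),
$$

where the constant matrix $F_a$ is the sum of at most $2^{r/16}$ frozen terms.

**Frozen terms.** A nonzero frozen term either has coefficient at most $4\cdot2^{-r/2}\le2^{-r/8}$, or has a label that lies in $S_\theta\setminus\{0\}$ for every $\theta\in\mathcal R_a$. Say that $w$ *kills* the piece if a label of the second kind has visibility above $2^{-r/8}$. In that case rule (c) makes $\tilde\Lambda_w$ vanish on the whole piece. Otherwise, for every $Y$,

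$$
\|\mathcal E_w(F_a\otimes Y)\|\le2^{-r/16}\|Y\|. \tag{9}
$$

**Unfrozen terms.** Put

$$
D_a=\mathbb E\big[\mathbf 1_{\Theta_a}\,J_{\mathcal R_a}\otimes\tilde\Lambda_v\ \big|\ \mathcal R\big].
$$

View $D_a$ as an $m\times m$ array of $N\times N$ blocks. The entries of $\tilde\Lambda_v$ are at most $L_v$ in absolute value, so each block has Hilbert–Schmidt norm at most

$$
\Pr[\mathcal R_a\mid\mathcal R]\max_{\|M\|_2\le1}\mathbb E\big[L_v\mathbf 1_{\Theta_a}|\mathrm{Tr}(MJ_{\mathcal R_a})|\ \big|\ \mathcal R_a\big].
$$

Apply Lemma 2.3 on $\mathcal R_a$, with $\beta=N^{1/25}\mu_a$ and with $K+2n$ in place of $K$. Together with Lemma 3.2, it gives

$$
\|D_a\|_2\le N^{1/25+O(\sqrt c)}\,\mathbb E[L_v\mathbf 1_{\Theta_a}\mid\mathcal R].
$$

Sum over the pieces, and use (8) and Lemma 3.4(2):

$$
\mathbb E_w\sum_a\|\mathcal E_w(D_a)\|\le N^{-1/2+1/25+O(\sqrt c)}\Phi\le n^{-3}N^{-1/4}\Phi. \tag{10}
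$$

**Combining the estimates.** Fix $w$. There are three cases for $\theta\in\mathcal R$:

- On a piece that $w$ does not kill, $\tilde\Lambda_w\preceq\mathcal E_w(N\psi_\theta\otimes\tilde\Lambda_v)$.
- On a piece that $w$ kills, $\tilde\Lambda_w=0\preceq\mathcal E_w(I\otimes\tilde\Lambda_v)$.
- On the leftover set $\Omega$, $\tilde\Lambda_w\preceq NL_vI\preceq\mathcal E_w(I\otimes\tilde\Lambda_v)+NL_vI$.

Average these inequalities over $\mathcal R$. The terms $\mathcal E_w(I\otimes\tilde\Lambda_v)$ combine into $\mathcal E_w(I\otimes\mathbb E[\tilde\Lambda_v\mid\mathcal R])$, which has norm at most $\Phi$. By (8) and (9),

$$
\|\mathbb E[\tilde\Lambda_w\mid\mathcal R]\|\le\Phi+2^{-r/16}m\Phi+N^{-1}+\sum_a\|\mathcal E_w(D_a)\|.
$$

The second and third terms are each at most $n^{-3}\Phi$. By (10) and Markov's inequality, so is the fourth, outside a set of children of weight $N^{-1/4}$. ∎
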